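# Sign patterns of Dyson Brownian motion and a planar Brownian slalom

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(t)$ be an $N\times N$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) Brownian motion started at zero, and fix any two disjoint compact sets $E_+,E_-$ of positive times. We determine, to leading exponential order in $N$, the probability that $M$ is positive definite on $E_+$ and negative definite on $E_-$. It equals $h^{\beta N^2/4+o(N^2)}$, where $h$ is the probability that a single planar Brownian excursion never passes below a point of $E_+$ or above a point of $E_-$. The Dean–Majumdar constant and the large $N$ survival exponent under a fixed wall both follow from this one formula. The same method gives, in explicit parametric form, the large $N$ survival exponent under a square-root boundary inspected at geometrically spaced times. More generally, it gives the large $N$ persistence exponent of the matrix autoregressive sequence, at every level and for every correlation $0<|c|<1$.

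## I. Introduction

The probability that a random process has prescribed signs at prescribed times is the basic quantity in the theory of persistence [1]. Even for one Brownian particle, it is known exactly only for special sets of times.

(i) *Finitely many times.* This is a Gaussian orthant probability. For two times with correlation $c$ it equals $\frac14+\frac1{2\pi}\arcsin c$. From four times on, no general elementary formula is known.

(ii) *An interval.* The particle stays positive on $[1,T]$ with probability $\frac1\pi\arcsin T^{-1/2}$.

(iii) *Geometrically spaced times.* The decay rate is the top eigenvalue of an integral operator, for which no closed form is known [2,3].

We study these questions for $N$ repelling particles. Let $M(t)$ be the Brownian motion on real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices with $M(0)=0$. We normalize it so that $M(t)$ has density proportional to $\exp(-\frac{\beta N}{4t}\operatorname{tr}M^2)$. Its eigenvalues perform Dyson Brownian motion and fill $[-2\sqrt t,2\sqrt t]$ at large $N$. Writing $M\succ0$ for positive definiteness, we set
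$$
S_N(E_+,E_-)=\Pr\big[M(t)\succ0\ \ \forall t\in E_+,\quad M(t)\prec0\ \ \forall t\in E_-\big].
$$

For a single time, Dean and Majumdar [4] found $S_N=3^{-\beta N^2/4+o(N^2)}$ with a Coulomb gas. For a long interval and $\beta=2$, Gautié, Le Doussal, Majumdar and Schehr [5] found the decay $T^{-N(N+1)/4}$ with free fermions. They also treated the moving boundary $W\sqrt t$. In our normalization, their exponent behaves at large $N$ as $\frac{N^2}{4}({\sf b}(W/2)-1)$, with an explicit function ${\sf b}$. The first method involves only one time, and the second uses a wall that is present at all times.

We show that at large $N$ the problem can be solved for all compact sets of times. Let $B^{(3)}$ be a three-dimensional Bessel process and $B$ an independent Brownian motion, both started at $0$. The curve $Z=(B^{(3)}+iB)^2$ is the Brownian excursion from $0$ to $\infty$ in $\mathbb C\setminus(-\infty,0]$. Between its visits to the positive half-line, it draws arcs in the upper or lower half-plane. We say that $Z$ *passes above* $t$ if $t$ lies strictly between the endpoints of an upper arc, and we define *passes below* in the same way. The slalom probability is
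$$
h(E_+,E_-)=\Pr\big[Z\text{ passes below no point of }E_+\text{ and above no point of }E_-\big].
$$

**Theorem 1.** *Let $\beta\in\{1,2\}$ and let $E_+,E_-$ be disjoint compact subsets of $(0,\infty)$. Then $h(E_+,E_-)>0$ and*
$$
\lim_{N\to\infty}S_N(E_+,E_-)^{4/(\beta N^2)}=h(E_+,E_-). \tag{1}
$$

For finite sets we also obtain the limiting density of the conditioned eigenvalues at every time, see Eq. (19). For finite unions of points and intervals, $h$ is read off a rational function. The simplest cases, computed in Appendix A, are the following.

- One time gives $h=1/3$, which is the result of [4].
- Two Gaussian matrices with correlation $0<|c|<1$ are both positive definite with probability $h^{\beta N^2/4+o(N^2)}$, where $h\in(0,\frac13)$ solves
$$
\Big(\frac{1-c}{1+c}\Big)^2=\frac{(1-3h)^3}{27h^2(1-h)}. \tag{2}
$$
- For the interval $[1,T]$, $h\in(0,\frac13)$ solves
$$
\big(T^{1/4}-T^{-1/4}\big)^2=\frac{(1+h)(1-3h)^3}{4h}. \tag{3}
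$$
Thus $h\sim(16T)^{-1/2}$ at large $T$, which agrees with the exponent of [5] at order $N^2$.

Our second result solves the matrix version of problem (iii) at large $N$, at any level. For $0<|c|<1$ let $G_k=c^kM(c^{-2k})$. This is the stationary autoregressive sequence of Gaussian matrices with one-step correlation $c$. Put
$$
P_n=\Pr[G_k\prec W\ \text{ for }0\le k<n].
$$
For $c>0$ this is the probability that Dyson Brownian motion is below the boundary $W\sqrt t$ at the times $c^{-2k}$. For $0<\gamma<1$ define
$$
F_1=\sum_{k\ge1}\frac{\gamma^k-c^k}{1-\gamma^kc^k},\qquad
F_2=\sum_{k\ge1}\frac{k\gamma^k(1-c^{2k})}{(1-\gamma^kc^k)^2},\qquad
F_3=\sum_{k\ge1}\frac{\gamma^k(1-c^{2k})(1+\gamma^kc^k)}{(1-\gamma^kc^k)^3}.
$$

**Theorem 2.** *Let $\beta\in\{1,2\}$ and $0<|c|<1$. The limits $\Lambda_N=\lim_nP_n^{1/n}$ and $\theta=-\lim_N\frac{2}{\beta N^2}\ln\Lambda_N$ exist. For $W\ge2$ one has $\theta=0$. Every $W<2$ is given by the first formula below for some $\gamma\in(0,1)$, and $\theta$ is then given by the second:*
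$$
W=\frac{2F_1-1}{\sqrt{F_2}},\qquad \theta=-\frac12\ln\gamma-\frac{(2F_1-1)(F_2+F_3)}{4F_2^2}. \tag{4}
$$

At $W=0$ this gives $\Lambda_N=\gamma^{\beta N^2/4+o(N^2)}$, where $\gamma$ is the unique root of $F_1=\frac12$. As $c\to-1$, this root tends to $0.10765\ldots$, the "one-ninth" constant of rational approximation theory [6]. As $c\to1$, the curve (4), with $\theta$ measured per unit of $\ln t$, tends to the curve $({\sf b}(W/2)-1)/4$ of [5]. Both limits are taken in Appendix B.

Several ingredients come from earlier work. The fluid description of matrix integrals is due to Matytsin [7] and was proved by Guionnet and Zeitouni [8,9]. Analytic solutions of the complex Burgers equation are a standard tool for limit shapes [7,10,11], and rational parametrizations are familiar for matrix chains with polynomial potentials [12]. Lemma 1 transfers to a branched surface the restriction formula for Brownian excursions [13,14].

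Related large deviation problems include the passage to positive definiteness at one later time, treated approximately in [15], and the current in the Dyson gas [16]. At the edge of the spectrum, lower tails under parabolic barriers are computed in [17], and a large deviation principle for the Airy lines is proved in [18]. To our knowledge, Eqs. (1) and (4) are new.

Section II expresses the slalom probability through a rational function. Section III maps the matrix problem to a variational problem for a fluid, and Section IV constructs exact solutions of it. Theorems 1 and 2 are proved in Sections V and VI, and Section VII concludes.

## II. Mapping of the slalom to a rational function

### A. A surface made of half-planes

Assume that $E_\pm$ are finite unions of points and closed intervals, and that $E=E_+\cup E_-$ has $n$ components. A *gap* of a set is a component of its complement in $(0,\infty)$.

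Take one copy of the lower half-plane for each gap of $E_+$, and one copy of the upper half-plane for each gap of $E_-$. Each gap $I$ of $E$ lies in one gap of $E_+$ and in one gap of $E_-$. Glue the two corresponding sheets along $I$. Reading the gaps of $E$ from left to right, each one after the first attaches exactly one new sheet. The resulting surface $\mathcal R$ is therefore a disc made of $n+2$ half-planes.

The boundary of $\mathcal R$ lies over $\mathbb R\cup\{\infty\}$. It has corners of angle $2\pi$ at the endpoint $0$ of the first gap, at the endpoint $\infty$ of the last gap, and at the ends of the intervals of $E$. It has corners of angle $3\pi$ at the isolated points of $E$.

Map the upper half-plane $\mathbb H$ conformally onto $\mathcal R$, sending $0$ and $\infty$ to the corners over $0$ and $\infty$. Let $\tau(\zeta)$ be this map followed by the projection to the plane. By Schwarz reflection, $\tau$ is a real rational function of degree $n+2$, whose critical points are the preimages of the corners. There are $\kappa_0,\kappa_\infty>0$ with
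$$
\tau(\zeta)\sim-\kappa_0\zeta^2\quad(\zeta\to0),\qquad \tau(\zeta)\sim-\kappa_\infty\zeta^2\quad(\zeta\to\infty).
$$

**Lemma 1.** $h(E_+,E_-)=\sqrt{\kappa_\infty/\kappa_0}$.

*Proof.* Up to a null set, the slalom succeeds exactly when $Z$ lifts to $\mathcal R$ for all time, starting from the corner $0$. Indeed, an arc of a lifted path enters and leaves its sheet through the gap labelling that sheet, so it passes no forbidden point. Conversely, a successful path almost surely avoids $E$. Points are polar, and after hitting the interior of $E$ the path would at once draw small arcs on both sides. Each arc of a successful path can then be placed in the sheet whose gap contains its two endpoints.

Up to a time change, $Z$ is the Doob transform of planar Brownian motion by $v(z)=\operatorname{Re}\sqrt z$. Put $V=v\circ\tau$, a positive harmonic function on $\mathbb H$. By conformal invariance, the lift started at $\zeta$ dies with probability $V_0(\zeta)/V(\zeta)$, where $V_0$ is the Poisson integral of the boundary values of $V$.

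The function $V$ is continuous up to $\mathbb R$, except at the simple poles $p$ of $\tau$, where it is $O(|\zeta-p|^{-1/2})$. Its Herglotz measure thus has no singular part on $\mathbb R$. Since $V(iy)\sim\sqrt{\kappa_\infty}\,y$, we get $V=V_0+\sqrt{\kappa_\infty}\operatorname{Im}\zeta$. The lift therefore survives with probability $\sqrt{\kappa_\infty}\operatorname{Im}\zeta/V(\zeta)$.

Near $0$ we have $V=\sqrt{\kappa_0}\operatorname{Im}\zeta\,(1+O(|\zeta|))$. The Markov property at the exit from a small disc around $0$ completes the proof. ∎

### B. Finitely many times

Let $E=\{t_1,\dots,t_n\}$, with $\sigma_k=\pm1$ for $t_k\in E_\pm$, and rescale $\zeta$ so that $\kappa_\infty=1$. Let $\zeta_k$ correspond to the corner over $t_k$. Then $\tau-t_k$ has a triple zero at $\zeta_k$.

The positive $\zeta$-axis runs along the free boundaries of the lower sheets, in their natural order. On each lower sheet but the last, it goes once through infinity and then reaches the next point of $E_+$. The negative axis does the same for the upper sheets and $E_-$.

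Hence $\zeta_k$ has sign $\sigma_k$, and $t_k$ increases with $|\zeta_k|$ on each half-line. Moreover, $\tau$ has exactly one simple pole between any two neighbouring points of $\{0,\zeta_1,\dots,\zeta_n\}$. Calling these poles $p_k$, we have $\tau'=-2\zeta\prod_k(\zeta-\zeta_k)^2/(\zeta-p_k)^2$. This can be written as
$$
f^2\tau'=-\frac2\zeta,\qquad f(\zeta)=\frac1\zeta\prod_{k=1}^n\frac{\zeta-p_k}{\zeta-\zeta_k}=\frac{h}{\zeta}+\sum_{k=1}^n\frac{r_k}{\zeta-\zeta_k}. \tag{5}
$$
All residues of $f$ are positive, because its zeros and poles interlace. The residue at $0$ is $\kappa_0^{-1/2}$ by the first identity, and this equals $h$ by Lemma 1.

## III. Mapping to a one-dimensional fluid

Fix finitely many distinct times $t_k>0$, signs $\sigma_k$ and heights $g_k$. Let $S_N$ be the probability of the event
$$
\sigma_k\,(M(t_k)-g_k)\prec0\quad\text{for all }k. \tag{6}
$$
Choose $0<s<\min t_k$ and $T>\max t_k$. We describe a spectral measure by its quantile function $X(m)$, $0<m<1$. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and put $\Sigma(X)=\iint\ln|X(m)-X(m')|\,dm\,dm'$.

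A *path* is a function $X\in H^1([s,T];L^2(0,1))$ that is nondecreasing in $m$ and bounded at the times $s$ and $T$. It is *allowed* if $\sigma_k(X(t_k,\cdot)-g_k)\le0$ for all $k$. With $X_m$ the almost everywhere derivative, define
$$
\mathcal A(X)=\int_s^T\!\!\int_0^1\Big(\frac12X_t^2+\frac{\pi^2}{6X_m^2}\Big)dm\,dt,
$$
$$
J(X)=\mathcal A(X)+\frac{\|X(s)\|^2}{2s}-\frac12\Sigma(X(s))-\frac12\Sigma(X(T))+\frac12\ln s-\frac34. \tag{7}
$$

**Lemma 2.** *The limit $I=-\lim\frac2{\beta N^2}\ln S_N$ exists, and the following hold.*

*(a) $I\ge\inf J$, the infimum being over allowed paths.*

*(b) $I\le J(X^*)$ for every bounded allowed path $X^*$ that is smooth, has $X^*_m>0$, and has finite $\Sigma$ at all times.*

*(c) Let $X^*$ be as in (b) and $s<t<T$. If $J(X)\ge J(X^*)+\|X(t)-X^*(t)\|^2/2t$ for all allowed $X$, then, given (6), the spectral measure of $M(t)$ converges in probability to the measure with quantile function $X^*(t)$.*

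*Proof.* We use the following result of [8, Theorem 1.1] and [9, Section 2]. Let $D_N,D_N'$ be real diagonal matrices, bounded in norm, whose spectral measures converge to $\mu,\nu$. For Haar measure on the orthogonal ($\beta=1$) or unitary ($\beta=2$) group,
$$
-\frac{2}{\beta N^2}\ln\int e^{-\frac{\beta N}{4\delta}\operatorname{tr}(D_N-UD_N'U^*)^2}dU\longrightarrow K_\delta(\mu,\nu).
$$
When $\Sigma(\mu)$ and $\Sigma(\nu)$ are finite,
$$
K_\delta=\inf\int_0^\delta\!\!\int\Big(\frac{u^2\rho}{2}+\frac{\pi^2\rho^3}{6}\Big)dx\,dt+\frac{\Sigma(\mu)+\Sigma(\nu)}2-\frac12\ln\delta+\frac34. \tag{8}
$$
The infimum is over weak solutions of $\partial_t\rho+\partial_x(u\rho)=0$ joining $\mu$ to $\nu$. Since the convergence holds along all sequences, it is uniform and $K_\delta$ is continuous for spectra in a fixed compact interval.

Let $s=s_0<\dots<s_l=T$ contain all the $t_k$, and put $\delta_0=s$, $\delta_j=s_j-s_{j-1}$. The joint density of the eigenvalues $\lambda^j$ of the matrices $M(s_j)$ is the product of:

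- the weight $e^{-\beta N|\lambda^0|^2/4s}$;
- one group integral as above for each step;
- the Vandermonde factors $|\Delta(\lambda^j)|^\beta/Z_{\delta_j}$, where the Gaussian normalization obeys $\frac2{\beta N^2}\ln Z_\delta\to\frac12\ln\delta-\frac34$.

First restrict all eigenvalues to $[-C_0,C_0]$. Together with (6), this confines each $\lambda^j$ to a compact interval. On such an interval, the measure $|\Delta|^\beta d\lambda$ satisfies the large deviation bounds at speed $N^2$ with rate $-\frac\beta2\Sigma$ [19,20]. Varadhan's lemma applies. By (8), the intermediate entropies and constants cancel, leaving the infimum of (7) with the action written in terms of $(\rho,u)$. In particular $S_N\ge e^{-CN^2}$.

The restriction is harmless when $C_0$ is large. Given (6), the matrices $M(s_j)$ have a Gaussian law restricted to a convex set that is invariant under conjugation. Their conditional means are therefore scalar. These scalars are bounded, because $S_N\ge e^{-CN^2}$ and $N^{-1}\operatorname{tr}M(s_j)$ is a centred Gaussian of variance $O(N^{-2})$. The Brascamp–Lieb variance inequality [21], applied to exponential tilts, shows that $w^*M(s_j)w$ remains sub-Gaussian about its mean, with variance parameter $O(1/N)$, for every unit vector $w$. A net of the sphere then bounds all the operator norms by a constant, with conditional probability tending to one.

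The quantile function of a solution $(\rho,u)$ satisfies $\int X_t^2dm\le\int u^2\rho\,dx$ [22, Theorem 8.3.1] and $\int X_m^{-2}dm=\int\rho^3dx$. This gives (a). A path as in (b) defines a solution $u=X_t^*$, $\rho=1/X^*_m$ with the same action, which gives (b). For (c), include $t$ among the $s_j$ and apply the upper bound to the closed set $\|X(t)-X^*(t)\|\ge\epsilon$. ∎

## IV. Exact solutions of the fluid problem

### A. Construction

Let $k$ run over a finite set or over $\mathbb Z$. Let $\zeta_k$ be distinct nonzero reals with no accumulation point in $\mathbb R\setminus\{0\}$, and put $\sigma_k=\operatorname{sgn}\zeta_k$. Let the times $t_k>0$ be distinct and increasing with $|\zeta_k|$ on each half-line. For $r_k>0$ and $r_*,b\ge0$, consider
$$
f=\frac{r_*}\zeta+\sum_k\frac{r_k}{\zeta-\zeta_k},\qquad a=b\zeta+\sum_k\frac{t_kr_k\,\zeta}{\zeta_k(\zeta_k-\zeta)},\qquad x_t=a+tf, \tag{9}
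$$
where the series are assumed to converge absolutely and locally uniformly away from $0$ and the poles. For $\zeta\in\mathbb H$, the number $x_t(\zeta)$ is real for exactly one time,
$$
t(\zeta)=-\frac{\operatorname{Im}a}{\operatorname{Im}f}=\frac{b+\sum_kt_kr_k|\zeta-\zeta_k|^{-2}}{r_*|\zeta|^{-2}+\sum_kr_k|\zeta-\zeta_k|^{-2}}. \tag{10}
$$
This function extends continuously to $\overline{\mathbb H}\setminus\{0\}$, with $t(\zeta_k)=t_k$. We make three hypotheses.

- **(H1)** $t(\zeta)\to0$ as $\zeta\to0$, and $t(\zeta)\to\infty$ as $\zeta\to\infty$.
- **(H2)** For each $k$, $x_{t_k}-g_k$ has a zero of order exactly two at $\zeta_k$.
- **(H3)** $af'-a'f=-2/\zeta+L'$, where $L$ is meromorphic on $\mathbb C\setminus\{0\}$ and real on the real axis.

On $\mathbb H$ define the real functions $x,u,\rho,P,m$ and the complex function $\Psi$ by
$$
x=x_{t(\zeta)}(\zeta),\qquad f=u-i\pi\rho,\qquad P=\frac{\pi^2\rho^3}3,\qquad \Psi=\frac{xf-L}2+\ln\zeta,\qquad m=1-\frac{\operatorname{Im}\Psi}\pi .
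$$
Note that $\rho>0$. Put $m_k=1$ if $\sigma_k=1$, and $m_k=0$ otherwise.

**Lemma 3.** *The map $\zeta\mapsto(t,m)$ is a diffeomorphism of $\mathbb H$ onto $(0,\infty)\times(0,1)$. In these coordinates, $X^*(t,m)=x$ satisfies*
$$
X^*_t=u,\qquad X^*_m=1/\rho,\qquad \partial_tu=\partial_mP,\qquad \lim_{m\to m_k}X^*(t_k,m)=g_k. \tag{11}
$$
*On every compact time interval, $X^*$ is bounded and has finite action. Moreover, $\Sigma(X^*(t))$ is finite for every $t$.*

*Proof. Local invertibility.* Fix $\zeta\in\mathbb H$ and $t=t(\zeta)$. Count the origin as a pole with weight $r_*$ and time $0$. Put
$$
\nu_k=\frac{(t-t_k)r_k}{|\zeta-\zeta_k|^2},\qquad e(\xi)=\frac{\bar\zeta-\xi}{\zeta-\xi}.
$$
Then $\sum\nu_k=b$ by (10), and $-x_t'(\zeta)=\sum\nu_ke(\zeta_k)-b\,e(\infty)$.

Now $e$ maps $\mathbb R\cup\{\infty\}$ homeomorphically onto the unit circle. The poles with $\nu_k>0$ lie in an interval around $0$, and those with $\nu_k<0$ lie outside it. So $-x_t'(\zeta)$ is the first moment of a nonzero signed measure of total mass zero, whose positive and negative parts are strictly separated by a chord. Hence $x_t'(\zeta)\neq0$.

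Thus $\zeta$ is locally a smooth function of $(t,x)$. Differentiating $x=a+tf$ gives the Burgers equation $\partial_tf+f\partial_xf=0$. It also gives $f\,dx-x\,df=f^2dt+(a'f-af')d\zeta$. By (H3),
$$
d\Psi=f\,dx-\tfrac12f^2dt,\qquad dm=\rho\,(dx-u\,dt). \tag{12}
$$
So $(t,m)$ are local coordinates and the first two relations in (11) hold. The third is the real part of the Burgers equation, written at fixed $m$.

*Behaviour at the poles.* Let $w=\zeta-\zeta_k$ be small. By (H2), $|\operatorname{Im}x_{t_k}|\le C|w|\operatorname{Im}w$, while $|\operatorname{Im}f|\ge r_k\operatorname{Im}w/|w|^2$. Since $t-t_k=-\operatorname{Im}x_{t_k}/\operatorname{Im}f$, we obtain
$$
|t-t_k|\le C|w|^3,\qquad |f|\le C/|w|,\qquad |x-g_k|\le C|w|^2. \tag{13}
$$
Also $af'-a'f=x_{t_k}f'-x_{t_k}'f=g_kf'+O(1)$, so $L-g_kf$ is analytic at $\zeta_k$. It follows that $\operatorname{Im}(xf-L)\to0$ at $\zeta_k$, as it does at every other nonzero real point. Therefore $x$ and $m$ extend continuously to $\overline{\mathbb H}\setminus\{0\}$, with $m=1$ on the positive axis and $m=0$ on the negative axis.

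*Global invertibility.* By (H1), the extended map $(t,m)$ is proper. It is thus a covering, possibly empty, of each of the three regions $m<0$, $0<m<1$ and $m>1$. Since $m$ is bounded on each level set of $t$, the outer regions are not covered. Since the map is open on $\mathbb H$, we have $0<m<1$ there. So $\mathbb H$ is a connected covering of a simply connected strip, and the map is bijective.

By (H2), a curve on which $x_{t_k}$ is real leaves $\zeta_k$ into $\mathbb H$. Along it $t=t_k$, and $(m,x)\to(m_k,g_k)$ at its end. This proves the last relation in (11).

Finally, (13) gives $|f|\le C|t-t_k|^{-1/3}$ and $\rho\le C|x-g_k|^{-1/2}$ near $\zeta_k$. Elsewhere $f$ is bounded on compact time intervals. Hence the action and the entropies are finite. ∎

### B. Optimality and value of the action

Take $s<T$ different from all $t_k$, and keep the finitely many constraints with $s<t_k<T$. By Lemma 3, $X^*$ is an allowed path.

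**Lemma 4.** *If $X$ is allowed and $Y=X-X^*$, then*
$$
\mathcal A(X)\ge\mathcal A(X^*)+\Big[\int_0^1uY\,dm\Big]_s^T+\frac12\int_s^T\|Y_t\|^2dt. \tag{14}
$$
*Moreover,*
$$
\mathcal A(X^*)=\Big[\int_0^1\Big(\frac{\operatorname{Re}\Psi}2+\frac{xu}4\Big)dm\Big]_s^T-\frac18\sum_{s<t_k<T}g_k\,r_k^2\,x_{t_k}''(\zeta_k). \tag{15}
$$

*Proof. The pressure on the walls.* By (11), $\partial_t\int_m^{m'}u=P(t,m')-P(t,m)$. As $u$ is integrable, $P(t,m')dt$ converges in distributions when $m'\to1$, and the limit is a nonnegative measure. This measure is carried by the times $t_k$ with $\sigma_k=1$, since $\rho\to0$ locally uniformly at all other times. The same argument applies at $m=0$. Hence there are $j_k\ge0$ such that
$$
\partial_t\int_m^1u=-P(t,m)+\sum_{\sigma_k=1}j_k\delta_{t_k},\qquad \partial_t\int_0^mu=P(t,m)-\sum_{\sigma_k=-1}j_k\delta_{t_k}. \tag{16}
$$
In particular, the momentum $\int_0^1u\,dm$ jumps by $\sigma_kj_k$ at $t_k$.

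The momentum also equals $\frac1{4\pi i}\oint f^2dx_t$, taken counterclockwise along the level curve $t(\zeta)=t$ and its mirror image. This contour separates the poles with $t_k<t$ from the others, and the integrand depends on $t$ only through an exact form. The residue at $\zeta_k$ gives
$$
\sigma_kj_k=\tfrac12r_k^2\,x_{t_k}''(\zeta_k).
$$

*Integration by parts.* Let $Y$ be a path or a difference of two paths. Let $Y^\epsilon$ equal $Y$ for $\epsilon\le m\le1-\epsilon$, and extend it as a constant in $m$ on each side. Since $Y_t\in L^2$, we can let $\epsilon\to0$, avoiding any given null set, along a sequence for which
$$
\epsilon\int_s^T\big(Y_t(t,\epsilon)^2+Y_t(t,1-\epsilon)^2\big)dt\to0.
$$
Then $Y_t^\epsilon\to Y_t$ in $L^2$. Integrate by parts, using (11) in the middle strip and (16) in the two outer strips. The terms on the lines $m=\epsilon$ and $m=1-\epsilon$ cancel. With $d_mY^\epsilon$ the Stieltjes measure in $m$, we get
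$$
\iint\big(uY^\epsilon_t\,dm-P\,d_mY^\epsilon\big)dt=\Big[\int uY^\epsilon dm\Big]_s^T-\sum_k\sigma_kj_kY^\epsilon(t_k,m_k). \tag{17}
$$

*Proof of (14).* We may assume $\mathcal A(X)<\infty$. We have $\frac12X_t^2=\frac12u^2+uY_t+\frac12Y_t^2$. Convexity of $y^{-2}$ and the inequality $X_m\,dm\le d_mX$ give
$$
\frac{\pi^2}6\big(X_m^{-2}-(X^*_m)^{-2}\big)dm\ge-P\,d_mY .
$$
Integrate this over the middle strip and apply (17). Since $X$ is allowed, $\sigma_kY(t_k,m)\le\sigma_k(g_k-X^*(t_k,m))$, and the right side tends to $0$ as $m\to m_k$. As $j_k\ge0$, letting $\epsilon\to0$ gives (14).

*Proof of (15).* Put $\mathcal K=\iint\frac12u^2\,dm\,dt$ and $\mathcal U=\iint\frac{\pi^2}6\rho^2\,dm\,dt$. Equation (17) with $Y=X^*$ gives
$$
2\mathcal K-2\mathcal U=\Big[\int xu\,dm\Big]_s^T-\sum_k\sigma_kj_kg_k.
$$
By (12), $\partial_t\operatorname{Re}\Psi=\frac12u^2+\frac{\pi^2}2\rho^2$ at fixed $m$. Hence $\mathcal K+3\mathcal U=[\int\operatorname{Re}\Psi\,dm]_s^T$. A quarter of the first identity plus half of the second is (15). ∎

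## V. Probability of a sign pattern

### A. Finitely many times

Since $M$ and $-M$ have the same law, $S_N(E_+,E_-)$ is the probability of (6) with $g_k=0$ and the signs of Section II B.

Take $f$ from (5) and put $a=-\tau f$. This function vanishes at $0$, behaves as $\zeta$ at infinity, and has residue $-t_kr_k$ at $\zeta_k$. So $(f,a)$ has the form (9), with $b=1$, $r_*=h$ and $x_t=(t-\tau)f$. Hypothesis (H1) is clear from (10). Hypothesis (H2) holds because $\tau-t_k$ has a triple zero. Hypothesis (H3) holds with $L=0$, because $af'-a'f=f^2\tau'$.

It remains to examine the times $T$ and $s$. Write $H\rho(x)=\mathrm{p.v.}\int\rho(y)\,dy/(x-y)$.

The function $x_T$ maps the domain $\{t(\zeta)>T\}$ properly to $\mathbb H$. Its only pole in the closure of this domain is the simple pole at infinity, so the map is a conformal bijection. As a function of $x\in\mathbb H$, $f$ is then bounded, has negative imaginary part, and behaves as $1/x$. Its boundary values are $u-i\pi\rho$ on the range of $X^*(T)$ and are real elsewhere. Hence it is the Stieltjes transform of $\rho(T,\cdot)$. Its primitive $\frac12xf+\ln\zeta$ behaves as $\ln x+\frac12$ at infinity. On the support we therefore have
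$$
u=H\rho,\qquad \operatorname{Re}\Psi=\int\ln|x-y|\,\rho(y)dy+\frac12\qquad(t=T).
$$

In the same way, $x_s$ maps $\{t(\zeta)<s\}$ conformally onto the lower half-plane, with $x_s\sim sh/\zeta$ at $0$. There $x/s-f=a/s\sim\zeta/(sh)\sim1/x$, and this function is the Stieltjes transform of $\rho(s,\cdot)$. Hence
$$
u=\frac xs-H\rho,\qquad \operatorname{Re}\Psi=\frac{x^2}{2s}-\int\ln|x-y|\,\rho(y)dy+\ln(sh)-\frac12\qquad(t=s).
$$

Insert these formulas in (15) and use $\int x\rho\,H\rho\,dx=\frac12$. The result is
$$
\mathcal A(X^*)=\frac{\Sigma(X^*(s))+\Sigma(X^*(T))}2-\frac{\|X^*(s)\|^2}{2s}-\frac12\ln(sh)+\frac34 .
$$
By (7), this says that $J(X^*)=-\frac12\ln h$.

Now let $X$ be allowed, with $J(X)<\infty$, and put $Y=X-X^*$. At each of the times $s$ and $T$,
$$
\Sigma(X)-\Sigma(X^*)\le2\int Y\,H\rho(X^*)\,dm.
$$
To see this, apply $\ln y-\ln y^*\le(y-y^*)/y^*$ to $y=|X(m)-X(m')|$ and $y^*=|X^*(m)-X^*(m')|$. Integrate over $y^*>\eta$ and let $\eta\to0$. The truncated Hilbert transforms converge uniformly, because $\rho$ is continuous, compactly supported and piecewise algebraic, hence Hölder continuous.

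Combine these two inequalities with (14). All terms linear in $Y$ cancel, and for $s\le t\le T$ we are left with
$$
J(X)-J(X^*)\ge\frac{\|Y(s)\|^2}{2s}+\frac12\int_s^T\|Y_t\|^2\ge\frac{\|Y(t)\|^2}{2t}. \tag{18}
$$
Lemma 2 gives $I=-\frac12\ln h$, which is Theorem 1 for finite sets.

Part (c) of Lemma 2 also identifies the conditioned spectrum. Given (6), the eigenvalues of $M(t)$ have, for every $t>0$, the limiting density
$$
\rho(t,x)=\frac1\pi|\operatorname{Im}f(\zeta)|,\qquad\text{where }\zeta\in\mathbb H\text{ solves }\ (t-\tau(\zeta))f(\zeta)=x. \tag{19}
$$
There is at most one such root by Lemma 3, and $\rho=0$ when there is none.

### B. Arbitrary compact sets

Disjoint compact sets are contained in disjoint finite unions of intervals, so $h(E_+,E_-)>0$ by Lemma 1.

*Upper bound.* For finite $E'_\pm\subset E_\pm$ we have $S_N(E_+,E_-)\le S_N(E'_+,E'_-)$. The set of points that $Z$ passes above, or below, is open. Hence $h(E'_+,E'_-)$ decreases to $h(E_+,E_-)$ as $E'_\pm$ increase to dense subsets. This gives the upper bound in (1).

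*Lower bound.* Divide time into cells of length $\eta<\operatorname{dist}(E_+,E_-)$. Let $E'_\pm$ consist of the first and last point of $E_\pm$ in each cell. Between these two points, $M$ is its linear interpolation plus a Brownian bridge, and the bridges are independent of the values of $M$ on $E'_+\cup E'_-$.

The operator norm of $M(t)$ is a submartingale, and at time $\eta$ it tends to $2\sqrt\eta$ in $L^1$. By Doob's inequality, all the bridges have norm at most $\epsilon=6\sqrt\eta$, with probability tending to one. For large $N$, therefore,
$$
S_N(E_+,E_-)\ge\tfrac12Q_N,\qquad Q_N=\Pr[\pm M(t)\succ\epsilon\ \ \forall t\in E'_\pm].
$$

Fix a smooth function $\varphi$ with compact support in $(0,\infty)$ and equal to $\pm1$ on $E_\pm$. Then $Q_N$ is the probability that $M-\epsilon\varphi\,\mathbb 1$ has the required signs on $E'_\pm$. The shift has squared Cameron–Martin norm $\frac{\beta N^2}2\epsilon^2\int\varphi'^2$. Hölder's inequality with exponent $1+\epsilon$ gives
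$$
S_N(E'_+,E'_-)\le Q_N^{1/(1+\epsilon)}\exp\Big(\frac{\beta N^2\epsilon}4\int\varphi'^2\Big).
$$
Use the finite case and the inequality $h(E'_+,E'_-)\ge h(E_+,E_-)$, then let $\eta\to0$. This proves Theorem 1. ∎

### C. Brownian bridges

Positive scalar factors do not affect definiteness. Theorem 1 therefore applies to the matrix bridge $(1-t)M(t/(1-t))$ on compact subsets of $(0,1)$, after mapping the times by $t\mapsto t/(1-t)$. It applies in the same way to the stationary process $e^{-t/2}M(e^t)$.

## VI. Square-root boundary at discrete times

### A. Exchanging the limits

Let $O$ be the transition operator of the sequence $G_k$, acting on $L^2$ of its Gaussian stationary law. Let $\chi$ be the indicator of $\{G\prec W\}$. The operator $\chi O\chi$ is compact, self-adjoint and positivity preserving. Its norm $\Lambda_N$ is thus an eigenvalue, with a normalized eigenfunction $\phi\ge0$.

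Since $P_n=\langle\chi,(\chi O\chi)^{n-1}\chi\rangle$, we have $P_n\le\Lambda_N^{n-1}$. For odd $n$ we also have $P_n\ge\Lambda_N^{n-1}\|\phi\|_1^2$. Nelson's hypercontractive inequality [23] and Hölder's inequality give
$$
\Lambda_N\le\|O\phi\|_2\le\|\phi\|_{1+c^2}\le\|\phi\|_1^{\alpha},\qquad\alpha=\frac{1-c^2}{1+c^2}.
$$
As $P_n$ decreases, for all $n$ and $N$ we obtain
$$
\Lambda_N^{\,n+2/\alpha}\le P_n\le\Lambda_N^{\,n-1}.
$$

The event defining $P_n$ is (6), with $t_k=c^{-2k}$, $\sigma_k=\operatorname{sgn}c^k$ and $g_k=Wc^{-k}$. Let $I_n$ be its rate from Lemma 2. By the last display, it suffices to prove $I_n=n\theta+O(1)$, with $W$ and $\theta$ given by (4).

### B. A periodic solution

Fix $\gamma\in(0,1)$ and put $\lambda=1/(\gamma c)$ and $A=F_2^{-1/2}$. Define
$$
f=A\sum_{k\in\mathbb Z}\frac{(c\lambda)^k}{\zeta-\lambda^k},\qquad a=A\sum_{k\in\mathbb Z}\frac{c^{-k}\zeta}{\lambda^k-\zeta}.
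$$
This is (9) with $\zeta_k=\lambda^k$, $r_k=A\gamma^{-k}$ and $r_*=b=0$. The series converge geometrically, and
$$
f(\lambda\zeta)=cf(\zeta),\qquad a(\lambda\zeta)=a(\zeta)/c. \tag{20}
$$
Thus $t(\lambda^2\zeta)=c^{-4}t(\zeta)$, which gives (H1).

By (20), it is enough to check (H2) for $k=0$. The term $k=0$ of $x_1=a+f$ is the constant $-A$. The term of index $k$ has derivative $A\lambda^k(c^{-k}-c^k)/(\lambda^k-\zeta)^2$. Pairing $k$ with $-k$, we find
$$
x_1(1)=A(2F_1-1)=W,\qquad x_1'(1)=0,\qquad x_1''(1)=2AF_3>0 .
$$

For (H3), take
$$
L=WA\Big(\sum_{k\le0}\frac{\lambda^k}{\zeta-\lambda^k}+\sum_{k>0}\frac{\zeta}{\zeta-\lambda^k}\Big),\qquad L(\lambda\zeta)=L(\zeta)+WA .
$$
The function $\zeta(af'-a'f-L')$ is invariant under $\zeta\mapsto\lambda\zeta$ and has no pole at $1$. It is therefore constant. On $|\lambda|^{-1}<|\zeta|<1$, with $y_j=c\lambda^j$, we have the Laurent series
$$
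f=A\sum_{j\in\mathbb Z}\frac{\zeta^{-j}}{y_j-1},\qquad a=A\sum_{j\in\mathbb Z}\frac{y_j\,\zeta^j}{y_j-1}.
$$
Since $\zeta L'$ has no constant term, the constant equals $-2A^2\sum_jjy_j/(y_j-1)^2$. Expanding in $y_j^{-1}$ for $j>0$ and in $y_j$ for $j<0$ shows that this sum is $F_2$. The constant is thus $-2$, and (H3) holds.

### C. The exponent

By (20), the measure described by $X^*(t/c^2)$ is the image under $x\mapsto x/c$ of the one described by $X^*(t)$. Corresponding points are related by $\zeta\mapsto\lambda\zeta$ if $c>0$, and by $\zeta\mapsto\lambda\bar\zeta$ if $c<0$. Between such points, $xu$ is unchanged and $\operatorname{Re}\Psi$ increases by $\ln|\lambda|-WA/2$. By (15), the action of one period is
$$
\mathcal A_1=\tfrac12\ln|\lambda|-\tfrac14WA-\tfrac14WA^3F_3 .
$$

Take $s=|c|$ and $T=|c|^{1-2n}$. Then $\Sigma(X^*(T))=\Sigma(X^*(s))-n\ln|c|$, and (7) gives
$$
J(X^*)=n\big(\mathcal A_1+\tfrac12\ln|c|\big)+O(1)=n\theta+O(1).
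$$

It remains to show that no allowed path $X$ does better by more than a constant. Put $Y=X-X^*$ and $y^2=\|Y(s)\|^2/s+\int_s^T\|Y_t\|^2$, so that $\|Y(t)\|\le y\sqrt t$. At $t=s$ and $t=T$, scaling gives
$$
|X^*|\le C\sqrt t,\qquad |u|\le C/\sqrt t,\qquad \Sigma(X^*)\ge\tfrac12\ln t-C,
$$
with $C$ independent of $n$. Jensen's inequality gives $\Sigma(X)\le\ln(\sqrt2\,\|X\|)$. Inserting these bounds in (7) and (14), we find
$$
J(X)-J(X^*)\ge\tfrac12y^2-C'(1+y)\ge-C''.
$$
Lemma 2 now gives $I_n=n\theta+O(1)$, which proves (4).

As $\gamma\to0$, we have $2F_1-1\to-\frac{1+c}{1-c}$ and $F_2\to0$, so $W\to-\infty$. As $\gamma\to1$, we have $F_1\sim F_3\sim(1-\gamma)^{-1}$ and $F_2\sim(1-\gamma)^{-2}$, so $W\to2$ and $\theta\to0$. Hence every $W<2$ is attained. Monotonicity in $W$ gives $\theta=0$ for $W\ge2$. This proves Theorem 2. ∎

## VII. Conclusion

At order $N^2$, every pattern of definite signs of a real symmetric or Hermitian Brownian motion started at zero is governed by one planar Brownian path. The link between the two problems is the identity $f^2\tau'=-2/\zeta$. It turns the conformal map of the surface on which the slalom takes place into the complex velocity of the optimal fluid. A periodic solution of the same kind gives the exponent for a square-root boundary inspected at geometrically spaced times.

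Several questions remain open. We have not treated other values of $\beta$ or the corrections to the leading order. We do not know whether a slalom formula exists for $W\ne0$. Finally, our proof computes the two sides of (1) separately, and it would be valuable to find the planar excursion inside the conditioned matrix process itself.

## Appendix A: Explicit rational functions

**One time.** The function $\tau=\zeta^2(3-\zeta)/(3\zeta-1)$ satisfies $\tau-1=(1-\zeta)^3/(3\zeta-1)$. Here $\kappa_0=3$ and $\kappa_\infty=\frac13$, so $h=\frac13$. By monotonicity, $h\le\frac13$ whenever $E$ is not empty.

**An interval.** The degree is three. After rescaling $\zeta$, $\tau$ is proportional to $\zeta^2(1-\zeta)/(\zeta-h^2)$. Its two other critical points solve $2z^2-(1+3h^2)z+2h^2=0$, and the critical values are proportional to $z(2-3z)$. These two numbers have product $h^2$ and sum $\frac14(1+18h^2-27h^4)$. Their ratio is $T$, so
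$$
T^{1/2}+T^{-1/2}=\frac{1+18h^2-27h^4}{4h}.
$$
Subtracting $2$ gives (3).

**Two times.** The correlation of $\sigma_1M(t_1)$ and $\sigma_2M(t_2)$ is $c=\sigma_1\sigma_2\sqrt{t_1/t_2}$ for $t_1<t_2$. The inversion that exchanges $t_1$ and $t_2$ is a symmetry of $\mathcal R$, so $\tau(\zeta)\tau(\zeta_1\zeta_2/\zeta)=t_1t_2$. Divide $\zeta$ by the possibly imaginary number $\sqrt{\zeta_1\zeta_2}$, and divide $\tau$ by $\zeta_1\zeta_2$. Then, for some $p$ and $q$,
$$
f=\frac{\zeta^2-p\zeta+h}{\zeta(\zeta^2-q\zeta+1)},\qquad \tau=-\frac{\zeta^2(h\zeta^2-p\zeta+1)}{h(\zeta^2-p\zeta+h)} .
$$
The identity $f^2\tau'=-2/\zeta$ gives $p=4hq/(1+3h)$ and $q^2=2(1+3h)^2/(9h-1)$.

Comparing the two lowest coefficients in the numerator of $\tau-\tau(\zeta_k)$, which has a triple zero, gives $1/\tau(\zeta_k)=p\zeta_k^{-3}-3h\zeta_k^{-4}$. These two numbers have product $h^2$, ratio $t_2/t_1$ and sign $\sigma_1\sigma_2$, so they are $h/c$ and $hc$. Adding them,
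$$
c+\frac1c=\frac{4q^2(q^2-3)}{1+3h}-3(q^4-4q^2+2)=\frac{108h^2(1-h)}{9h-1}-2 .
$$
This is (2). The right sides of (2) and (3) decrease on $(0,\frac13)$, so each equation determines $h$.

## Appendix B: Two limits of the exponent

**The limit $c\to-1$ at $W=0$.** The root of $F_1=\frac12$ is unique, because $\gamma\partial_\gamma F_1=F_2>0$. The equation can be written as
$$
\sum_{k\ge1}\frac{\gamma^k(1-c^{2k})}{1-\gamma^kc^k}=\frac{1+c}{2(1-c)} .
$$
Dividing by $1+c$ and letting $c\to-1$ gives $\sum_{k\ge1}k\gamma^k/(1-(-\gamma)^k)=\frac18$. This is the equation of the one-ninth constant [6].

**The limit $c\to1$.** Put $\gamma=e^{-\epsilon\omega/\pi}$ and $\gamma c=e^{-\epsilon}$, with $0<\omega<\pi$ fixed, and let $D=\pi-\omega+\sin\omega\cos\omega$. As $\epsilon\to0$, the first two series are Riemann sums, and the third converges term by term:
$$
\epsilon F_1\to\pi\cot\omega,\qquad \epsilon^2F_2\to\frac{\pi D}{\sin^2\omega},\qquad \epsilon^2F_3\to\frac{2\pi(\pi-\omega)}3 .
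$$
Therefore
$$
\frac W2\to\sqrt{\frac\pi D}\,\cos\omega,\qquad \frac{\theta}{\ln c^{-2}}\to\frac14\Big(\frac\pi D-\frac{2\pi\sin^3\omega\cos\omega}{3D^2}-1\Big).
$$
This is the parametric form of $({\sf b}(W/2)-1)/4$ found in [5], whose parameter $u$ equals $\cos\omega$.
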